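# A Costa-Type Inequality for Thermal Attenuators and the Secrecy Rate Region of the Bosonic Broadcast Channel with an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends confidential messages to $K$ receivers through a passive optical network. One output port belongs to an eavesdropper who is weaker than these receivers. All unused input ports carry thermal light with a common mean photon number $\nu$. The transmitter may use arbitrary states, entangled across channel uses, under a mean photon constraint. Secrecy is measured by the equivocation rate. We prove that secret superposition of coherent states achieves the secrecy capacity region, for all transmissivities that passivity allows, in the pure-loss case $\nu=0$ and whenever $\nu\ge 1/K$. It also does so at any $\nu$ if the eavesdropper's transmissivity is at most the thermal photon number at the best receiver. In the remaining cases we prove optimality only to within $g(\nu)$ nats per user, where $g(\nu)$ is the entropy of a thermal mode. The converse rests on a new multimode entropy inequality, valid at every temperature, for three transmissivities of which the two largest sum to at most one. Finally, we find the best average secrecy rate of a slowly fading link with transmissivity at most $1/2$, under pure loss or against a sufficiently weak eavesdropper.

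## I. Introduction

Information theoretic secrecy began with Shannon [1]. Wyner [2] showed that channel noise can replace a secret key, and Csiszár and Körner [3] extended his result to general broadcast channels. The Gaussian broadcast channel with an external eavesdropper (BCE) was solved by Bagherikaram, Motahari and Khandani [4] and, independently, by Ekrem and Ulukus [5]. As pointed out in [4], the usual entropy power argument does not settle this problem. A secrecy rate involves differences of entropies, so the converse has to compare three noise levels at once. In [4] this is done with Costa's inequality [6].

When the signal is light and the terminals may make arbitrary quantum measurements, the Gaussian channel is replaced by the bosonic channel. Guha, Shapiro and Erkmen reduced the capacity of the bosonic broadcast channel [7] to a minimum output entropy conjecture. They also studied the bosonic wire-tap channel and the more general entropy photon-number inequality (EPnI) [8]. Pereg, Ferrara and Bloch [9] treated confidential messages under the same conjecture, and gave an achievable region for layered secrecy with three receivers.

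On the side of entropy inequalities, the unconstrained minimum output entropy was found in [10], and a quantum entropy power inequality in [11]. The constrained minimum was found for one mode in [12] and for multimode entanglement-breaking channels in [13]. The EPnI itself was proved in 2026 [14], together with the capacity region of the two-receiver pure-loss broadcast channel without secrecy. These results play the part of Shannon's entropy power inequality. The obstacle identified in [4] therefore remains for the bosonic BCE.

In this paper, we prove the inequality that takes the place of Costa's. It holds for any number of modes, any finite-energy input and any temperature. Its only restriction is that the two largest transmissivities sum to at most one, which is automatic for outputs of a passive network. We obtain the complete secrecy capacity region of the pure-loss BCE. With thermal noise we obtain the exact region when $\nu\ge1/K$ or the eavesdropper is weak, and a gap of at most $g(\nu)$ per user otherwise. The EPnI is not used.

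Several ideas in the proof come from earlier work. The differential strategy follows the classical single-crossing arguments of [5], [15]. The decomposition of quantum Fisher information into metrics that are linear in the state goes back to [16], and was applied to bosonic entropy in [17]. We also use the transposition argument of [10], and a concavity property in the spirit of [18]. The new step is a comparison between *different* members of this family of metrics at two outputs of one beam splitter (Lemma 2).

Section II describes the model, and Section III gives the achievable rates. Section IV states the entropy inequality, and Section V the capacity region. Section VI treats slow fading, and Section VII concludes.

## II. Preliminaries

Logarithms are natural, $S$ is the von Neumann entropy, and $g(x)=(x+1)\log(x+1)-x\log x$. For $n$ modes with annihilation operators $a_1,\dots,a_n$, the displacement operators are $D(x)=\exp\sum_i(x_ia_i^\dagger-\bar x_ia_i)$, $x\in\mathbb C^n$. The energy of a state is its mean total photon number. The product thermal state with $N$ photons per mode is $\omega_N$.

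For $N\ge0$ and $0\le\eta\le N+1$, the Gaussian channel $\mathcal G_{\eta,N}$ is defined by

$$
\operatorname{Tr}[\mathcal G_{\eta,N}(\rho)D(x)]=\operatorname{Tr}[\rho D(\sqrt\eta\,x)]\;e^{-(N+(1-\eta)/2)|x|^2}. \tag{1}
$$

These channels satisfy $\mathcal G_{\eta',N'}\mathcal G_{\eta,N}=\mathcal G_{\eta\eta',\,\eta'N+N'}$. The thermal attenuator $\Phi_\eta=\mathcal G_{\eta,(1-\eta)\nu}$ mixes its input with $\omega_\nu$ on a beam splitter of transmissivity $\eta$. Note that $\Phi_\lambda\Phi_\eta=\Phi_{\lambda\eta}$.

In the bosonic BCE, the transmitted mode enters a passive linear network whose other inputs are thermal with mean photon number $\nu\ge0$. Receiver $k$ obtains an output $Y_k$ through $\Phi_{\eta_k}$, and the eavesdropper obtains an output $Z$ through $\Phi_\zeta$. The eavesdropper holds nothing else. A receiver with $\eta_k\le\zeta$ can be simulated by the eavesdropper and has zero secrecy rate. We therefore assume

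$$
\eta_1\ge\dots\ge\eta_K>\zeta\ge0,\qquad \eta_1+\dots+\eta_K+\zeta\le1, \tag{2}
$$

where the second condition is conservation of energy.

**Definition 1.** A code of length $n$ maps independent uniform messages $W=(W_1,\dots,W_K)$ to arbitrary, possibly mixed, $n$-mode states. Its energy, averaged over the messages, is at most $nE$, where $E>0$. Receiver $k$ estimates $W_k$ by an arbitrary measurement of $Y_k^n$.

**Definition 2.** A tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rates at least $R_k-\epsilon$, error probabilities at most $\epsilon$, and $I(W;Z^n)\le n\epsilon$. The set $\mathcal C$ of achievable tuples is the secrecy capacity region.

Throughout we write $\kappa=\nu+1$, and $\theta=\tau+\nu$ for $\tau\in(0,1)$. Define

$$
h_P(\eta)=g(\eta P+(1-\eta)\nu),\qquad \Delta(\eta,P)=h_P(\eta)-h_P(\zeta),
$$

$$
u(y)=y\,g'(y+\nu)=\int_0^1\frac{y}{y+\theta}\,d\tau\qquad(y>-\nu).
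$$

The function $u$ is strictly increasing and concave, and $\eta h_P'(\eta)=u(\eta(P-\nu))$. Hence, for $\eta>\zeta$ and $P>0$,

$$
\Gamma(\eta,P):=\partial_P\Delta(\eta,P)=\int_\zeta^\eta u'(t(P-\nu))\,dt>0. \tag{3}
$$

Two standard facts will be used.

- **(F1)** Entropy is continuous in trace norm on sets of bounded energy [20].
- **(F2)** If $\rho=\sum_wp_w\rho_w$, $\Lambda$ is a channel and $S(\rho),S(\Lambda\rho)$ are finite, then $S(\rho)-S(\Lambda\rho)\ge\sum_wp_w[S(\rho_w)-S(\Lambda\rho_w)]$. This is data processing for the Holevo information.

## III. Achievable Rates for the Bosonic BCE

The coding scheme is the secret superposition scheme of [4], [5], with codewords sent as coherent states.

**Theorem 1.** *Let $\mathcal R$ be the set of nonnegative tuples satisfying*

$$
R_k\le\Delta(\eta_k,E_k)-\Delta(\eta_k,E_{k-1}),\qquad k=1,\dots,K, \tag{4}
$$

*for some $0=E_0\le E_1\le\dots\le E_K=E$. Then $\mathcal R\subseteq\mathcal C$.*

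The proof is in Appendix A.

**Remark 1.** Let $\nu\to\infty$ with the ratios $E_k/\nu$ fixed. Then (4) tends to the complex form of the Gaussian region of [4], with noise variances $(1-\eta_k)/\eta_k$ and $(1-\zeta)/\zeta$.

## IV. A Costa-Type Inequality for Thermal Attenuators

For a finite ensemble $\{p_w,\rho_w\}$ of $n$-mode states of finite energy, define the entropy curve

$$
h(\eta)=\frac1n\sum_wp_w\,S(\Phi_\eta\rho_w),\qquad 0\le\eta\le1.
$$

A thermal input with $P$ photons per mode has the curve $h_P$.

**Theorem 2.** *Let $\nu\ge0$, $P\ge0$ and $\varphi=h-h_P$. If $0\le t_3\le t_2\le t_1$ and $t_1+t_2\le1$, then*

$$
\varphi(t_2)\ge\min\{\varphi(t_1),\varphi(t_3)\}. \tag{5}
$$

The proof is in Appendix B. Thus, if an ensemble gains less entropy than a thermal state between $t_3$ and $t_2$, it cannot gain more between $t_2$ and $t_1$. The thermal input $\omega_P$ attains equality.

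**Remark 2.** Let $\nu=0$. The EPnI says of the curve $h$ that $g^{-1}(h(\eta))/\eta$ is nonincreasing. The literal analogue of Costa's inequality says that $g^{-1}(h(\eta))$ is concave. These two properties do not imply (5). Indeed, $h(\eta)=g(b+c\eta)$ with $b,c>0$ has both. Choose $P$ so that $\varphi'(\eta_0)=0$ at some $\eta_0\in(0,1/2)$. Then $\eta_0P<b+c\eta_0$. Since $-g''/(g')^2$ is strictly decreasing, $\varphi''(\eta_0)>0$, and (5) fails.

## V. Capacity Region of the Bosonic BCE

**Theorem 3.** *Assume (2). The secrecy capacity region equals $\mathcal R$ in each of the following cases:*

1. *$\nu=0$;*
2. *$\zeta\le(1-\eta_1)\nu$, and in particular whenever $\nu\ge1/K$.*

*For every $\nu$, each tuple in $\mathcal C$ satisfies (4) for some $E_0,\dots,E_K$ as in Theorem 1, after $g(\nu)$ is added to the right-hand sides.*

The proof is in Appendix C. The condition $\nu\ge1/K$ suffices because (2) gives $1-\eta_1\ge K\zeta$.

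**Remark 3.** With two receivers and pure loss, the region is the union over $0\le\alpha\le1$ of

$$
R_1\le g(\eta_1\alpha E)-g(\zeta\alpha E),
$$

$$
R_2\le g(\eta_2E)-g(\eta_2\alpha E)-g(\zeta E)+g(\zeta\alpha E).
$$

This includes the lossless network in which the eavesdropper collects all the light that the receivers miss. Squeezed, non-Gaussian and entangled inputs give no advantage.

**Remark 4.** If $\zeta=0$, the secrecy constraint is void and case 2 always applies. We obtain the capacity region of the $K$-receiver thermal broadcast channel. For $K=2$ and $\nu=0$, this is the region conjectured in [7] and proved in [14].

**Remark 5.** Of the second condition in (2), the proofs of Theorems 1 and 3 use only $\eta_{k-1}+\eta_k\le1$ and $\eta_1+\zeta\le1$. The one exception is the sufficiency of $\nu\ge1/K$.

## VI. A Multilevel Coding Approach to the Slowly Fading Bosonic Wire-Tap Channel

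### A. Channel Model

The transmissivity $T\le1/2$ of the main channel is random, constant over a block, and known only to the receiver. The eavesdropper's transmissivity $\zeta$ is fixed and known. Let $\bar F(\eta)=\Pr\{T\ge\eta\}$, and assume $\Pr\{T>\zeta\}>0$.

As in [4], [19], the transmitter sends finitely many independent messages, all secret in the sense of Definition 2. Message $k$ must be decodable whenever $T\ge\eta_k$. The average secrecy rate is $\sum_k\bar F(\eta_k)R_k$. Let $C_{\rm av}$ be its supremum over the number of messages, the thresholds and all codes.

### B. The Secret Multilevel Coding Approach

**Theorem 4.** *If $\nu=0$ or $\zeta\le\nu/2$, then*

$$
C_{\rm av}=\int_0^E\Omega(P)\,dP,\qquad \Omega(P)=\max_{\zeta\le\eta\le1/2}\bar F(\eta)\,\Gamma(\eta,P).
$$

*Proof.* Only thresholds in $(\zeta,1/2]$ contribute. By Theorem 3 and Remark 5, the achievable tuples are exactly those in (4). Therefore

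$$
\sum_k\bar F(\eta_k)R_k\le\sum_k\int_{E_{k-1}}^{E_k}\bar F(\eta_k)\Gamma(\eta_k,P)\,dP\le\int_0^E\Omega(P)\,dP .
$$

For achievability, let $\eta^*(P)$ be the largest maximizer in $\Omega(P)$. It exists because $\bar F$ is upper semicontinuous, and it exceeds $\zeta$. By Lemma 6, the ratio $u'(t(P-\nu))/u'(t'(P-\nu))$ is nonincreasing in $P$ for $t>t'>0$. By (3), so is $\Gamma(\eta,P)/\Gamma(\eta',P)$ for $\eta>\eta'>\zeta$. Hence $\eta^*$ is nonincreasing.

Choose $E_k=kE/K$ and $\eta_k=\eta^*(E_k)$. Since $\Gamma$ is nonincreasing in $P$, Theorem 1 gives an average rate of at least $(E/K)\sum_k\Omega(E_k)$. The function $\Omega$ is nonincreasing and integrable, so these sums converge to its integral. ∎

Thus the layer that lies above interference power $P$ should be aimed at the transmissivity $\eta^*(P)$.

## VII. Conclusion

We proved a three-point entropy inequality for multimode thermal attenuators. With it we determined the secrecy capacity region of the bosonic BCE under pure loss, at high temperature, and against weak eavesdroppers.

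We have not determined the exact region when $0<\nu<1/K$ and $\zeta>(1-\eta_1)\nu$. There the result is the gap $g(\nu)$. The only missing ingredient is inequality (20) below, which concerns a single receiver and the eavesdropper. We also make no claim about (5) when $t_1+t_2>1$, about receivers at different temperatures, or about an eavesdropper who holds a purification of the thermal noise.

## Appendix A: Proof of Theorem 1

Fix $E_0,\dots,E_K$ and $\delta>0$. Let $X_1,\dots,X_K$ be independent zero-mean complex random variables with finite ranges and $\sum_k\mathbb E|X_k|^2<E$. Let $\sigma_k(\eta)$ be the average output of $\Phi_\eta$ for the coherent input $|X_1+\dots+X_k\rangle$, with $\sigma_0(\eta)=\omega_{(1-\eta)\nu}$. Put

$$
\chi_k(\eta)=S(\sigma_k(\eta))-S(\sigma_{k-1}(\eta)).
$$

This is the Holevo information of $X_k$ over the channel $x\mapsto D(\sqrt\eta x)\sigma_{k-1}(\eta)D(\sqrt\eta x)^\dagger$. By (F2) it is nondecreasing in $\eta$.

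Let $X_k$ approximate a circular Gaussian of variance $E_k-E_{k-1}$. By (F1), we can arrange that $\chi_k(\eta)$ is within $\delta$ of $h_{E_k}(\eta)-h_{E_{k-1}}(\eta)$ for $\eta\in\{\eta_1,\dots,\eta_K,\zeta\}$. Set

$$
\tilde R_k=[\chi_k(\zeta)-\delta]^+,\qquad R_k=[\chi_k(\eta_k)-\chi_k(\zeta)-\delta]^+ .
$$

For each $k$, either $R_k+\tilde R_k<\chi_k(\eta_k)$, or both rates vanish and the layer needs no decoding.

*1) Codebook Generation:* Independently for each $k$, draw i.i.d. codewords $x_k^n(w_k,l_k)$ according to $X_k$. The indices $w_k$ and $l_k$ have rates $R_k$ and $\tilde R_k$.

*2) Encoding:* Choose $L=(L_1,\dots,L_K)$ uniformly, and send the coherent state with amplitude $\sum_kx_k^n(W_k,L_k)$.

*3) Decoding:* Receiver $k$ decodes layers $K,K-1,\dots,k$ in turn, and removes each by a displacement.

*4) Error Probability Analysis:* Suppose the layers above $j\ge k$ have been removed. Averaged over the lower codebooks, layer $j$ sees a memoryless classical-quantum channel with Holevo information $\chi_j(\eta_k)\ge\chi_j(\eta_j)$. For an i.i.d. codebook of smaller rate, the expected error tends to zero [21]. By the gentle measurement lemma [22], each decoding step disturbs the state negligibly, so the total expected error tends to zero. In the same way, an eavesdropper who is given $W$ can decode $L$.

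By Markov's inequality, the energy constraint holds with probability bounded away from zero. So some codebook satisfies it and has all these errors tending to zero.

*5) Equivocation Calculation:* For this codebook,

$$
\begin{aligned}
I(W;Z^n)&=I(W,L;Z^n)-I(L;Z^n|W)\\
&\overset{(a)}{\le}n[h_E(\zeta)-h_0(\zeta)]-n\sum_k\tilde R_k+o(n)\le2K\delta n+o(n).
\end{aligned}
$$

Step (a) uses Fano's inequality and the maximum entropy property of thermal states. It also uses that $Z^n$ is a displaced thermal state given $(W,L)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Call a state $\rho$ *regular* if its total photon number has finite moments of all orders and $\rho\ge\epsilon\,\omega_N$ for some $\epsilon>0$ and $N\ge0$. The channels (1) preserve regularity. Every finite-energy state is a limit of regular states with converging energy: truncate the photon number and mix in a little vacuum. By (F1), we may assume that all $\rho_w$ are regular and that $\nu>0$.

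### A. A Family of Fisher Informations

Fix one mode $a=a_i$. Let $\sigma$ be a faithful $n$-mode state of finite energy with eigenvalues $p_j$, and let $a_{jl}$ be the matrix elements of $a$ in its eigenbasis. For $0<\tau<1$, define $M_\tau(\sigma)$ by

$$
\frac1{M_\tau(\sigma)}=\sum_{j,l}|a_{jl}|^2\frac{(p_j-p_l)^2}{\tau p_j+(1-\tau)p_l}. \tag{6}
$$

The sum is finite, since the fraction is at most $p_j/\tau+p_l/(1-\tau)$. We have $\sum|a_{jl}|^2(p_j-p_l)=\operatorname{Tr}\sigma[a,a^\dagger]=1$. Hence the Cauchy–Schwarz inequality gives

$$
0<M_\tau(\sigma)\le\tau+\operatorname{Tr}\sigma a^\dagger a. \tag{7}
$$

For bounded $G$, let $\ell_\sigma(G)=\operatorname{Tr}\sigma[G,a^\dagger]=\sum G_{jl}\overline{a_{jl}}(p_j-p_l)$. Cauchy–Schwarz also gives

$$
M_\tau(\sigma)=\inf_{\ell_\sigma(G)=1}\big\{(1-\tau)\operatorname{Tr}\sigma G^\dagger G+\tau\operatorname{Tr}\sigma GG^\dagger\big\}. \tag{8}
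$$

In particular, $M_\tau$ is concave in $\tau$.

We may restrict (8) to finite linear combinations of displacement operators. These form an irreducible $*$-algebra. By Kaplansky's density theorem, every bounded $G$ is a bounded $*$-strong limit of such combinations, and this implies convergence in the quadratic norm in (8).

Write $M_{\tau,i}$ when the mode matters. For regular $\rho$, Lemma 5 in Appendix D gives the de Bruijn identity

$$
\eta\frac{d}{d\eta}S(\Phi_\eta\rho)=\sum_{i=1}^n\int_0^1\Big(1-\frac{\theta}{M_{\tau,i}(\Phi_\eta\rho)}\Big)d\tau\quad\text{for a.e. }\eta. \tag{9}
$$

**Lemma 1.** *For a regular $\rho$ and a fixed mode, there is a family of pairs $(A,B)$ of entire functions of two variables such that:*

1. *$B(s,t)=A(s+1,t-1)$;*
2. *all Taylor coefficients of $A$ and of $B+1$ at the origin are nonnegative;*
3. *for all $N>0$ and $0<\eta\le N+1$, with $s=N/\eta$ and $t=(N+1)/\eta-1$,*

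$$
M_\tau(\mathcal G_{\eta,N}\rho)=\tau+N+\eta\inf_{(A,B)}\big[(1-\tau)A(s,t)+\tau B(t,s)\big]. \tag{10}
$$

*Proof.* Take a finite sum $F=\sum_xc_xD(x)$ with $\ell_\rho(F)=1$. Define

$$
A_0(s,t)=\sum_{x,x'}c_x\bar c_{x'}\operatorname{Tr}[\rho D(x')^\dagger D(x)]\;e^{s\,\bar x\cdot x'+t\,x\cdot\bar x'},
$$

and define $B_0$ in the same way with $D(x)D(x')^\dagger$ in the trace. The Weyl relation

$$
D(x)D(x')^\dagger=D(x')^\dagger D(x)\,e^{\bar x\cdot x'-x\cdot\bar x'}
$$

gives $B_0(s,t)=A_0(s+1,t-1)$.

Expand the exponential. The coefficient of $s^jt^l$ in $A_0$ is $1/(j!\,l!)$ times a sum of terms $\operatorname{Tr}\rho X^\dagger X$, where

$$
X=\sum_xc_x\,\bar x_{i_1}\cdots\bar x_{i_j}\,x_{i'_1}\cdots x_{i'_l}\,D(x).
$$

The same holds for $B_0$ with $\operatorname{Tr}\rho XX^\dagger$. So all coefficients are nonnegative.

Since $[D(x),a_i^\dagger]=-\bar x_iD(x)$, one of the operators for $(j,l)=(1,0)$ is $X=-[F,a^\dagger]$. It has $|\operatorname{Tr}\rho X|=1$. Hence the coefficient of $s$ is at least $1$ in both functions. The pair $A=A_0-s$, $B=B_0-s-1$ therefore satisfies 1 and 2.

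Let $\sigma=\mathcal G_{\eta,N}\rho$, $v=N+(1-\eta)/2$, and

$$
G=\sqrt\eta\sum_xc_x\,e^{v|x|^2/\eta}D(x/\sqrt\eta).
$$

By (1) and the Weyl relations,

$$
\ell_\sigma(G)=1,\qquad \operatorname{Tr}\sigma G^\dagger G=\eta A_0(s,t),\qquad \operatorname{Tr}\sigma GG^\dagger=\eta B_0(t,s).
$$

Every finite combination $G$ with $\ell_\sigma(G)=1$ arises in this way. Finally, $\eta[(1-\tau)s+\tau(t+1)]=\tau+N$, so (8) gives (10). ∎

For the attenuator, put $o=(1-\eta)/\eta$. Then $(s,t)=(o\nu,o\kappa)$, and (10) becomes

$$
Q_\tau(\eta):=\frac{M_\tau(\Phi_\eta\rho)-\theta}{\eta}=-\nu+\inf_{(A,B)}\big[(1-\tau)A(o\nu,o\kappa)+\tau B(o\kappa,o\nu)\big]. \tag{11}
$$

Three consequences follow from properties 1 and 2.

- **(P1)** $M_\tau(\Phi_\eta\rho)\ge(1-\eta)\theta$, because $A\ge0$ and $B\ge-1$ at nonnegative arguments.
- **(P2)** $Q_\tau(\eta)$ is nonincreasing in $\eta$.
- **(P3)** If $\eta\le N$, then $M_\tau(\mathcal G_{\eta,N}\rho)\ge\tau+N$. Indeed $s\ge1$, so $B(t,s)=A(t+1,s-1)\ge0$.

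### B. Comparison Between Different Metrics

Property (P2) is a Stam-type inequality at fixed $\tau$. The next lemma allows $\tau$ to move. It is the key step.

**Lemma 2.** *Let $0<\lambda<1$, $\eta'=\lambda\eta$ and $\eta+\eta'\le1$. Define $\tau_-\ge0$ and $\tau_+$ by*

$$
(\tau_-+\nu)^2=\nu^2+\lambda^2(\theta^2-\nu^2),\qquad 1-\tau_+=\lambda(1-\tau).
$$

*Then $Q_{\tau'}(\eta')\ge Q_\tau(\eta)$ for all $\tau'\in[\tau_-,\tau_+]$.*

*Proof.* Replacing $\rho$ by $\Phi_{\eta+\eta'}\rho$, we may assume $\eta+\eta'=1$. The two values of $o$ are then $\lambda$ and $1/\lambda$.

First suppose that

$$
\max\{\lambda^2\tau,\ \lambda\tau-(1-\lambda)\nu\}\le\tau'\le\tau. \tag{12}
$$

Put $\delta=\tau-\tau'$ and $c=[\delta+\kappa(\lambda\tau-\tau'/\lambda)]^+$. Since $\tau'\ge\lambda^2\tau$, we have $0\le c\le\delta\le(1-\lambda^2)\tau$. By property 1 of Lemma 1,

$$
\Lambda:=\delta B(-1,0)+c\,\partial_sB(-1,0)=\delta A(0,-1)+c\,\partial_sA(0,-1).
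$$

We claim that

$$
\tau B(\lambda\kappa,\lambda\nu)-\tau'B(\kappa/\lambda,\nu/\lambda)\le\Lambda, \tag{13}
$$

$$
\Lambda\le(1-\tau')A(\nu/\lambda,\kappa/\lambda)-(1-\tau)A(\lambda\nu,\lambda\kappa). \tag{14}
$$

Both are equalities for constant functions. By property 2, it suffices to check them on monomials $s^jt^l$ with $j+l\ge1$.

In (13) the left side is $\kappa^j\nu^l(\tau\lambda^{j+l}-\tau'\lambda^{-j-l})$. The bracket is nonpositive and decreasing in $j+l$.

- If $l\ge1$, the right side is zero.
- If $l=0$ and $j$ is odd, the left side is at most $\kappa(\lambda\tau-\tau'/\lambda)\le c-\delta\le jc-\delta$. This is the right side.
- If $l=0$ and $j$ is even, the left side is at most
$$-\tau(\lambda^{2-j}-\lambda^j)\le-(j-1)(1-\lambda^2)\tau\le-(j-1)\delta\le\delta-jc,$$
which is the right side. Here we used $\lambda^{-r}-\lambda^r\ge r(\lambda^{-1}-\lambda)$ for $r\ge1$.

In (14) the right side is $\nu^j\kappa^l[(1-\tau')\lambda^{-j-l}-(1-\tau)\lambda^{j+l}]$. It is nonnegative and nondecreasing in $l$. The left side is $(-1)^l\delta$ for $j=0$, $(-1)^lc$ for $j=1$, and zero for $j\ge2$. So only $(j,l)=(1,0)$ needs attention. There,

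$$
\nu\Big[\frac{1-\tau'}\lambda-(1-\tau)\lambda\Big]-\Big[\delta+\kappa\Big(\lambda\tau-\frac{\tau'}\lambda\Big)\Big]=\frac{1+\lambda}\lambda\big[\tau'-\lambda\tau+(1-\lambda)\nu\big]\ge0
$$

by (12). This proves the claim.

Combining (13) and (14) and taking infima in (11) gives $Q_{\tau'}(\eta')\ge Q_\tau(\eta)$ under (12). Now $\tau_-\le\tau$ and $\tau_-+\nu\ge\lambda\theta$. Also $\tau_-(\tau_-+2\nu)=\lambda^2\tau(\tau+2\nu)$, which gives $\tau_-\ge\lambda^2\tau$. So (12) covers $[\tau_-,\tau]$.

For $\tau'\in[\tau,\tau_+]$, apply the same argument to the pair $\tilde A(s,t)=B(t,s)$, $\tilde B(s,t)=A(t,s)$, with $1-\tau$ and $1-\tau'$ in place of $\tau$ and $\tau'$. This pair satisfies property 1, its nonconstant coefficients are nonnegative, and $\lambda(1-\tau)\le1-\tau'\le1-\tau$ implies the corresponding form of (12). ∎

### C. Comparison with a Thermal State

Let $m(y)=\lambda u'(\lambda y)/u'(y)$, and $y_*=-\nu/(1+\lambda)$.

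**Lemma 3.** *Under the hypotheses of Lemma 2, put $f(\tau)=\eta Q_\tau(\eta)$ and $\tilde f(\tau)=\eta Q_\tau(\eta')$. For every $y_0\ge y_*$,*

$$
\int_0^1\frac{\lambda\tilde f}{\lambda\tilde f+\theta}\,d\tau-u(\lambda y_0)\ \ge\ m(y_0)\Big[\int_0^1\frac f{f+\theta}\,d\tau-u(y_0)\Big]. \tag{15}
$$

*Proof.* For $y>-\theta$, let

$$
\psi=\frac{\theta}{(y+\theta)^2},\qquad \psi_\lambda=\frac{\lambda\theta}{(\lambda y+\theta)^2},\qquad r(y,\tau)=\frac{\psi_\lambda}{\psi}.
$$

The kernels $\psi$ and $\psi_\lambda$ are the $y$-derivatives of $y/(y+\theta)$ and $\lambda y/(\lambda y+\theta)$. The bracket in (15) therefore equals

$$
\int_{y_0}^\infty\!\int_{\{f>y\}}\psi\,d\tau\,dy-\int_{-\infty}^{y_0}\!\int_{\{f\le y\}}\psi\,d\tau\,dy. \tag{16}
$$

The left side of (15) has the same form with $\tilde f$ and $\psi_\lambda$. All terms are finite by (P1). For $y>-\nu$ we have

$$
\int_0^1\psi_\lambda\,d\tau=m(y)\int_0^1\psi\,d\tau. \tag{17}
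$$

Put $\bar m(y)=m(\max\{y,y_*\})$. We claim that, for $y\ne-\nu$,

$$
\int_{\{\tilde f\le y\}}\psi_\lambda\,d\tau\le\bar m(y)\int_{\{f\le y\}}\psi\,d\tau. \tag{18}
$$

This suffices, because $m$ is nondecreasing by Lemma 6. For $y<y_0$, we have $\bar m(y)\le m(y_0)$. For $y>y_0$, subtracting (18) from (17) gives $\int_{\{\tilde f>y\}}\psi_\lambda\ge m(y_0)\int_{\{f>y\}}\psi$. Inserting both bounds in (16) proves (15).

To prove (18), recall that $f$ is concave and $f>-\theta$. If $\{f>y\}$ is empty, then $y>-\nu$ and (17) applies. Otherwise $\{f>y\}$ is an interval $(\alpha,\beta)$. By Lemma 2, $\tilde f>y$ on $(\alpha_-,\beta_+)$, where the subscripts denote the maps of that lemma. It remains to prove

$$
\int_0^{\alpha_-}\psi_\lambda\le\bar m(y)\int_0^\alpha\psi,\qquad \int_{\beta_+}^1\psi_\lambda\le\bar m(y)\int_\beta^1\psi. \tag{19}
$$

*Case $y\ge0$.* Here $r$ is nonincreasing in $\tau$. Its $\psi$-weighted average over $(\beta,1)$ is thus at most $m(y)$. As $\beta_+\ge\beta$, the second bound follows.

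For the first, substitute $\theta_-=\tau_-+\nu$. Since $\theta_-d\theta_-=\lambda^2\theta\,d\theta$ and $\theta_-\ge\lambda\theta$,

$$
\frac{\lambda\theta_-\,d\theta_-}{(\lambda y+\theta_-)^2}\le\frac{\lambda\theta\,d\theta}{(y+\theta)^2}.
$$

Lemma 6 gives $\lambda\le m(y)$, which proves the first bound.

*Case $y<0$.* Here $r$ is nondecreasing in both $\tau$ and $y$. If $\alpha>0$, then $y>-\nu$, and the weighted average of $r$ over $(0,\alpha)$ is at most $m(y)\le\bar m(y)$. As $\alpha_-\le\alpha$, the first bound follows.

On $(\beta,1)$ we have $y\ge f>-\theta$, and $\psi_\lambda$ is decreasing in $\tau$. Hence

$$
\int_{\beta_+}^1\psi_\lambda\,d\tau=\lambda\int_\beta^1\psi_\lambda(y,\tau_+)\,d\tau\le\lambda\int_\beta^1\psi_\lambda\,d\tau\le\lambda\,r(y,1)\int_\beta^1\psi\,d\tau .
$$

Finally, $\lambda r(y,1)\le\lambda r(\max\{y,y_*\},1)\le\bar m(y)$ by Lemma 6. This proves (19). ∎

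### D. Completion of the Proof

Let $\eta'=\lambda\eta<\eta$ with $\eta+\eta'\le1$, and take $y_0=\eta(P-\nu)$. Then $y_0\ge y_*$, since $\eta(1+\lambda)\le1$. By (11), the two integrals in (15) are the terms of (9) at $\eta'$ and $\eta$. The factor $m(y_0)>0$ depends on neither the mode nor the state. Averaging (15) over the modes and the ensemble gives

$$
\eta'\varphi'(\eta')\ge m(y_0)\,\eta\,\varphi'(\eta)
$$

for all such $\eta,\eta'$ outside a fixed null set.

The function $\varphi$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. If (5) failed, we could find $\eta\in(t_2,t_1)$ with $\varphi'(\eta)>0$ and $\eta'\in(t_3,t_2)$ with $\varphi'(\eta')<0$, both outside that null set. Since $\eta+\eta'<t_1+t_2\le1$, this is a contradiction. ∎

## Appendix C: Proof of Theorem 3

*Achievability* is Theorem 1.

*Converse:* We first bound the entropy difference between one receiver and the eavesdropper.

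**Lemma 4.** *Let $\zeta\le\eta\le1-\zeta$. For an $n$-mode state $\rho$ of energy at most $nE$, put $d=[S(\Phi_\eta\rho)-S(\Phi_\zeta\rho)]/n$. Then*

$$
-g(\nu)\le d\le\Delta(\eta,E).
$$

*If $\nu=0$ or $\zeta\le(1-\eta)\nu$, then moreover*

$$
d\ge\Delta(\eta,0). \tag{20}
$$

*Proof.* By (F1), we may work with regular states and $\nu>0$ whenever (9) is used.

*Upper bound.* By (7), (9) and the concavity of $u$, we have $t\frac d{dt}S(\Phi_t\rho)\le n\,u(t(E-\nu))=n\,t\,h_E'(t)$. Integrate from $\zeta$ to $\eta$.

*Lower bound.* Replacing $\rho$ by $\Phi_{\eta+\zeta}\rho$, we may assume $\eta+\zeta=1$. By (F2), we may assume that $\rho$ is pure. The two channels are then the outputs $Y,Z$ of one beam splitter. Let $R$ purify its thermal input. The Araki–Lieb inequality gives

$$
S(Y)=S(ZR)\ge S(Z)-ng(\nu).
$$

For $\nu=0$, this is (20).

*Proof of (20) for $\zeta\le(1-\eta)\nu$.* Put $N=(1-\eta)\nu$, $N'=(1-\zeta)\nu$ and $\eta_*=\min\{\eta,N\}$. By continuity, assume $0<\zeta<\eta_*$. Define

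$$
e(t,N)=\tfrac1nS(\mathcal G_{t,N}\rho)-g(N).
$$

We must show that $e(\eta,N)\ge e(\zeta,N')$. This takes three steps.

(i) *$e(N+1,N)\ge e(N,N)$.* This is the argument of [10]. The complement of the quantum-limited amplifier $\mathcal G_{N+1,N}$ is $\mathcal G_{N,N}$ followed by transposition. So equality holds for pure $\rho$. Since $\mathcal G_{N,N}$ is a degraded version of $\mathcal G_{N+1,N}$, (F2) gives the inequality for mixed $\rho$.

(ii) *$e(\eta,N)\ge e(\eta_*,N)$.* For any regular input and any positive temperature, (9) reads

$$
\frac d{dt}S(\Phi_t\rho)=\sum_i\int_0^1\frac{Q_{\tau,i}(t)}{tQ_{\tau,i}(t)+\theta}\,d\tau .
$$

The function $Q/(tQ+\theta)$ is increasing in $Q$ and nonincreasing in $t$. By (P2), the entropy is concave in $t$. Apply this to the input $\mathcal G_{N+1,N}\rho$, with $N$ in place of $\nu$. It shows that $e(\cdot,N)$ is concave on $[0,N+1]$. By (i), $e(\eta,N)\ge e(N,N)$ for $N\le\eta\le N+1$. If $\eta<N$, there is nothing to prove.

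(iii) *$e(\eta_*,N)\ge e(\zeta,N')$.* Let $\lambda=\zeta/\eta_*$ and $\tilde\nu=(N'-\lambda N)/(1-\lambda)>0$. Pass $\mathcal G_{\eta_*,N}\rho$ through an attenuator with transmissivity $t$ and thermal photon number $\tilde\nu$. The result is $\mathcal G_{t\eta_*,N_t}\rho$, where $N_t=tN+(1-t)\tilde\nu\ge t\eta_*$. By (9) and (P3),

$$
\frac tn\frac d{dt}S(\mathcal G_{t\eta_*,N_t}\rho)\ge\int_0^1\Big(1-\frac{\tau+\tilde\nu}{\tau+N_t}\Big)d\tau=t\frac d{dt}g(N_t).
$$

Integrate from $\lambda$ to $1$, noting that $N_\lambda=N'$. ∎

Now consider any code. For $k=0,\dots,K$, let $h^{(k)}$ be the entropy curve of the ensemble of input states conditioned on $W_{>k}=(W_{k+1},\dots,W_K)$. Put $d_k(\eta)=h^{(k)}(\eta)-h^{(k)}(\zeta)$. Up to terms that vanish as $\epsilon\to0$ and $n\to\infty$,

$$
R_k\overset{(a)}{\le}\tfrac1n\big[I(W_k;Y_k^n|W_{>k})-I(W_k;Z^n|W_{>k})\big]=d_k(\eta_k)-d_{k-1}(\eta_k). \tag{21}
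$$

Step (a) uses Fano's inequality, the Holevo bound, and $I(W_k;Z^n|W_{>k})\le I(W;Z^n)$.

Let $\gamma=0$ in cases 1 and 2 of the theorem, and $\gamma=g(\nu)$ otherwise. Note that $\Delta(\eta,0)\le0$. By (F2) and Lemma 4,

$$
\Delta(\eta_k,0)-\gamma\le d_0(\eta_k)\le\dots\le d_K(\eta_k)\le\Delta(\eta_k,E). \tag{22}
$$

We choose $E_K=E,\ E_{K-1},\dots,E_0$ recursively, so that for $k\ge1$

$$
d_k(\eta_k)\le\Delta(\eta_k,E_k). \tag{23}
$$

This holds for $k=K$ by (22). Given (23), let $E_{k-1}$ be the least $P\in[0,E_k]$ with $d_{k-1}(\eta_k)\le\Delta(\eta_k,P)$. It exists by (22) and (23). If $E_{k-1}>0$, equality holds at $P=E_{k-1}$. If $E_{k-1}=0$, we use (22). In both cases,

$$
d_{k-1}(\eta_k)\ge\Delta(\eta_k,E_{k-1})-\gamma. \tag{24}
$$

To continue the recursion when $k\ge2$, take any $P>E_{k-1}$ and put $\varphi=h^{(k-1)}-h_P$. By (3), $\varphi(\eta_k)<\varphi(\zeta)$. Since $\eta_{k-1}+\eta_k\le1$, Theorem 2 gives

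$$
\varphi(\eta_{k-1})\le\varphi(\eta_k)<\varphi(\zeta).
$$

Letting $P\downarrow E_{k-1}$ yields (23) for $k-1$.

By (21), (23) and (24),

$$
R_k\le\Delta(\eta_k,E_k)-\Delta(\eta_k,E_{k-1})+\gamma,
$$

up to vanishing terms. Replacing $E_0$ by $0$ only weakens this bound. The set of power splits is compact, so we may pass to the limit. ∎

## Appendix D: Complementary Lemmas

**Lemma 5.** *If $\rho$ is regular and $\nu>0$, then $S(\Phi_\eta\rho)$ is locally Lipschitz on $(0,1)$, and (9) holds.*

*Proof.* Put $\sigma_\eta=\Phi_\eta\rho$, and let $V$ be one plus the total number operator. On a compact subinterval of $(0,1)$, $\sigma_\eta$ dominates a fixed multiple of a thermal state whose photon number is bounded away from zero. Operator monotonicity of the logarithm gives $0\le-\log\sigma_\eta\le CV$ as quadratic forms, with $C$ uniform on the subinterval.

The beam splitter conserves the total photon number of its two inputs. On each number sector its generator is bounded by that number, and $\rho\otimes\omega_\nu$ has all number moments. Hence $\sigma_\eta$ is continuously differentiable in the norm $\|V^{1/2}(\cdot)V^{1/2}\|_1$. It satisfies the standard master equation

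$$
-\eta\frac{d\sigma_\eta}{d\eta}=\sum_i\Big[\kappa\big(a_i\sigma_\eta a_i^\dagger-\tfrac12\{a_i^\dagger a_i,\sigma_\eta\}\big)+\nu\big(a_i^\dagger\sigma_\eta a_i-\tfrac12\{a_ia_i^\dagger,\sigma_\eta\}\big)\Big].
$$

Nonnegativity of relative entropy gives

$$
S(\sigma_{\eta'})-S(\sigma_\eta)\le\operatorname{Tr}[(\sigma_{\eta'}-\sigma_\eta)(-\log\sigma_\eta)].
$$

Exchanging $\eta$ and $\eta'$ shows that the entropy is locally Lipschitz. At a point of differentiability, let $\eta'\to\eta$ from both sides. The derivative must then equal $\operatorname{Tr}[\sigma_\eta'(-\log\sigma_\eta)]$.

In the eigenbasis of $\sigma_\eta$, each mode therefore contributes to $\eta\,dS/d\eta$ the amount

$$
\sum_{j,l}|a_{jl}|^2(\kappa p_l-\nu p_j)\log\frac{p_j}{p_l}. \tag{25}
$$

This sum converges absolutely, because $-\log p_j\le C\langle j|V|j\rangle$ and $\operatorname{Tr}\sigma_\eta V^2<\infty$.

On the other hand, (6) and $\sum|a_{jl}|^2(p_j-p_l)=1$ give

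$$
1-\frac\theta{M_\tau}=\sum_{j,l}|a_{jl}|^2\frac{(p_j-p_l)(\kappa p_l-\nu p_j)}{p_l+\tau(p_j-p_l)}.
$$

Integrating over $\tau$ gives (25). ∎

**Lemma 6.** *For $\nu\ge0$ and $0<\lambda<1$, the function $m(y)=\lambda u'(\lambda y)/u'(y)$ is nondecreasing on $(-\nu,\infty)$, and $m(y)\ge\lambda$ for $y\ge0$ in this interval. If $\nu>0$ and $-\nu/(1+\lambda)\le y\le0$, then*

$$
m(y)\ge\lambda^2\Big(\frac{\kappa+y}{\kappa+\lambda y}\Big)^2=\lambda\,r(y,1).
$$

*Proof.* By (17), $m(y)$ is the $\psi$-weighted average of $r$. For $y\ne0$, substitute $z=\theta/|y|$. Then $m(y)$ is the average of $\lambda(z\pm1)^2/(z\pm\lambda)^2$ over the window $(\nu/|y|,\kappa/|y|)$, with the fixed weight $z/(z\pm1)^2$. The sign is that of $y$.

For $y>0$, the averaged function is decreasing and exceeds $\lambda$, and the window moves left as $y$ grows. For $y<0$, the function is increasing on $z>1$, and the window moves right as $y$ grows. When $\nu>0$, $m$ is continuous at $0$ with $m(0)=\lambda$. This proves the first two assertions.

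For the last, put $N=\nu+y$ and $N'=\nu+\lambda y$. The hypothesis on $y$ gives $\lambda N'\le N\le N'$. A direct computation shows that

$$
N(N+1)^2u'(y)=(N+1)\Big[\nu+\int_0^1\frac{N(1-\tau)}{N+\tau}\,d\tau\Big],
$$

which is increasing in $N$. Therefore

$$
\lambda(N+1)^2u'(y)\le\frac N{N'}(N+1)^2u'(y)\le(N'+1)^2u'(\lambda y),
$$

which is the stated bound. ∎
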